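# The Error Curve of Norm Penalized Regression

Claude

*Autonomous unpublished manuscript*

## Summary

The estimation error of a penalized least squares estimator is a function of the trade-off parameter $\lambda$. We call this function the error curve. The small ball method bounds the curve from above. This report determines which shapes the curve itself can have. We work in the linear model with independent standard Gaussian noise, and the penalty can be any norm. Errors are compared up to constant factors, in the range from $\delta=\sqrt{(\log N)/N}$ to $1$, for a large sample size $N$.

For centered Gaussian covariates we prove two inequalities that hold along the whole curve, interpolation included. For a bounded signal, the first one bounds the error at $\lambda$ by the error at any smaller parameter plus the *square root* of the error at any larger parameter.

These two inequalities are the only restrictions. Fix $k$ and a signal strength of at least $\delta$. Then any $k$ numbers that obey both inequalities are the errors of some norm penalty at $k$ suitable increasing values of $\lambda$. For instance, up to logarithms, the error can go from $N^{-1/2}$ to $N^{-1/4}$ and back to $N^{-1/2}$.

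Neither inequality follows from a small ball assumption, even with Gaussian noise. When the covariates may be a mixture of two Gaussians, every finite pattern of errors occurs, at prescribed values of $\lambda$.

## 1 Introduction

Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $P_N$ is the empirical mean over a sample of size $N$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. We put $\delta=\sqrt{(\log N)/N}$.

### 1.1 Problem setting

We observe $N$ independent copies of $(X,Y)$, where
$$Y=\langle X,w^*\rangle+\xi .$$
The covariate $X\in\mathbb R^p$ has law $\mu$, and $\xi$ is standard Gaussian and independent of $X$. The regression function is $f^*=\langle\cdot,w^*\rangle$, and $s=\|f^*\|_{L^2(\mu)}$ is the signal strength.

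Let $\Psi$ be a norm on $\mathbb R^p$ and let $\ell(w)=\big(P_N(Y-\langle X,w\rangle)^2\big)^{1/2}$. For $\lambda>0$, let $\hat w_\lambda$ be a minimizer of
$$\ell(w)^2+\lambda\Psi(w).$$
Let $\hat w_0$ minimize $\Psi$ among the minimizers of $\ell$. This is the minimal norm interpolator whenever the data can be interpolated. All results hold for every choice of minimizers.

With $\hat f_\lambda=\langle\cdot,\hat w_\lambda\rangle$, the *error curve* is
$$E(\lambda)=\max\big\{\delta,\ \min\{1,\|\hat f_\lambda-f^*\|_{L^2(\mu)}\}\big\}.$$
So the error is clipped at the noise level and, up to a logarithm, at the parametric rate.

### 1.2 The influence of the trade-off parameter

Lecué and Mendelson [2018] bound the error by a critical radius $r(\rho)$ when $\lambda$ is of order $r^2(\rho)/\rho$. Mullink [2023] asks what happens outside this window. His Theorem 3.2 gives
$$\|\hat f_\lambda-f^*\|_{L^2(\mu)}\le r(\rho)\max\Big\{1,\frac{\rho/10}{\lambda_0\Delta(\rho)-\rho},\frac{\lambda_0}{9}\Big\}\tag{1}$$
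whenever $\lambda_0\Delta(\rho)>\rho$. Here $\lambda_0$ is $\lambda$ measured in units of order $r^2(\rho)/\rho$, and $\Delta(\rho)$ is a sparsity parameter. The right hand side is U-shaped and grows linearly for large $\lambda$.

Mullink also treats small $\lambda$. In that regime sharper results are known from the convex Gaussian min-max theorem, which needs Gaussian covariates. He asks whether Gaussian noise can be exploited without them.

More is known about the curve itself in special cases.

- For the LASSO with independent Gaussian covariates, Mousavi et al. [2018] show that the asymptotic error is quasi-convex in $\lambda$.
- For ridge regression, Yilmaz and Heckel [2022] exhibit double descent in $\lambda$.
- Bellec [2018] gives lower bounds for convex penalties with badly chosen $\lambda$, and Al-Ghattas [2026] shows that shrinking a convex constraint can increase the risk.
- For general norms and Gaussian covariates, Zhou et al. [2021, Section 3.4] show that the whole under-regularized part of the path is consistent. They need a suitable splitting of the covariance, and bounds on the norms of $w^*$ and of an interpolator. This result is the closest to ours.

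### 1.3 Admissible sequences

Our results are expressed through the following notion.

**Definition 1.1.** *Let $M\ge1$. A sequence $E_1,\dots,E_k\in[\delta,1]$ is $(s,M)$-admissible if, for all $h\le i\le j\le l$,*
$$E_j\le M\Big(E_i+\sqrt{s\min\{s,E_l\}}\Big),\tag{2}$$
$$E_j\le M\Big(E_l+\frac{\sqrt{E_i(s+E_h)}}{E_h}\Big).\tag{3}$$

A U-shaped sequence satisfies $E_j\le E_i+E_l$. For $s=1$, condition (2) is the weaker requirement $E_j\lesssim E_i+\sqrt{E_l}$. Condition (3) ties the height of a bump to the errors further to the left.

### 1.4 Overview of the report

We consider three ways in which one might hope to strengthen the results of Mullink [2023].

(i) Does the true error share the U-shape and the linear growth of the bound (1)?

(ii) If not, what relations do hold between the errors at different values of $\lambda$?

(iii) Can these relations be derived from a small ball assumption and Gaussian noise?

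The answers to (i) and (iii) are negative. For Gaussian covariates, the answer to (ii) is admissibility.

In chapter two we reduce the error curve to a deterministic convex problem and derive two inequalities for that problem. In chapter three we state and prove the main results, Theorems 3.1, 3.2 and 3.3. The Appendix collects the Gaussian tools.

## 2 A deterministic description of the error curve

In this chapter $X$ is standard Gaussian. This covers every covariance $\Sigma$. Indeed, $\Sigma^{1/2}\hat w_\lambda$ is a penalized estimator for standard Gaussian covariates on the range of $\Sigma$, with the norm $v\mapsto\min\{\Psi(w):\Sigma^{1/2}w=v\}$. The error and the signal strength are unchanged.

### 2.1 The ideal problem

Let $K$ be the unit ball of $\Psi$, let $\Psi^*$ be the dual norm, and let $\Pi_S$ be the Euclidean projection onto a closed convex set $S$. Let $z\sim N(0,I_p/N)$. We work in the Hilbert space of square integrable random vectors $W=W(z)$, with inner product $(U,W)=\mathbb E\langle U,W\rangle$ and norm $\|\cdot\|$.

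Put $T(r)=\sqrt{1+r^2}$. For $H=W-w^*$, define
$$\mathcal L(W)=T(\|H\|)-(z,W),\qquad Q(W)=-\nabla\mathcal L(W)=z-\frac{H}{T(\|H\|)}.$$
On the ball $\|H\|\le2$ the Hessian of $\mathcal L$ is at least $5^{-3/2}>1/12$. Hence on this ball
$$\mathcal L(W')\ge\mathcal L(W)-(Q(W),W'-W)+\tfrac1{24}\|W'-W\|^2.\tag{4}$$

Let $I=[B_{\min},B_{\max}]$ be the range of $\Psi$ on $\{w:|w-w^*|\le1\}$. For $B\ge B_{\min}$, define
$$\beta(B)=\min\{\mathcal L(W):\ W\in BK\text{ a.s.},\ \|W-w^*\|\le2\}.$$
By (4) there is a unique minimizer $W_B$. We attach to it the quantities
$$H_B=W_B-w^*,\quad Q_B=Q(W_B),\quad e=\|H_B\|,\quad \tau=T(e),$$
$$m=(z,W_B),\quad \alpha=-(H_B,w^*),\quad \nu=\mathbb E\Psi^*(Q_B).$$
All of them are functions of $B$, and $\beta=\tau-m$. We will see that $e$ describes the estimation error and that $\beta$ describes $\ell$.

**Lemma 2.1.**

1. *$W_B=\Pi_{BK}(w^*+tz)$ for some $t\in(0,\tau]$, and one can take $t=\tau$ if $e<2$. Conversely, if $W=\Pi_{BK}(w^*+tz)$ satisfies $\|W-w^*\|\le2$ and $t=T(\|W-w^*\|)$, then $W=W_B$.*
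2. *$\beta$ is non-increasing, continuous and at most $\sqrt2$. Moreover $(e(B)-e(B'))^2\le24|\beta(B)-\beta(B')|$.*
3. *If $e(B)<2$, then $(Q_B,W_B)=\nu B$, $m\ge0$ and $0\le\alpha\le se$. Furthermore, for all $B'\ge B_{\min}$,*
$$\beta(B')\ge\beta(B)-\nu(B)(B'-B)+\tfrac1{24}(e(B')-e(B))^2.\tag{5}$$

*Proof.* 1. Some constant vector in $BK$ lies within distance $1$ of $w^*$. So the constraint $\frac12\|H\|^2\le2$ has a Lagrange multiplier $\vartheta\ge0$, which vanishes if $e<2$. With $1/t=1/\tau+\vartheta$, the optimality condition reads
$$(w^*+tz-W_B,\,W-W_B)\le0\quad\text{whenever }W\in BK\text{ a.s.}$$
This condition characterizes the projection. With $\vartheta=0$ it is also sufficient for optimality.

2. The same constant vector gives $\beta\le\sqrt2$. The function $\beta$ is convex and non-increasing. It is right-continuous at $B_{\min}$, because a weak limit point of $W_B$ as $B\downarrow B_{\min}$ is feasible for $B_{\min}$. The last claim follows from (4), applied at the minimizer for the larger of $B$ and $B'$.

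3. The vector $\tau Q_B=w^*+\tau z-W_B$ is an outer normal to $BK$ at $W_B$. Therefore $\langle Q_B,W_B\rangle=B\Psi^*(Q_B)$. Since $(Q_B,W_{B'})\le\nu B'$, inequality (5) follows from (4).

The map $\Pi=\Pi_{BK}$ is monotone, $1$-Lipschitz and odd. Monotonicity gives $m=\mathbb E\langle z,\Pi(w^*+\tau z)-\Pi(w^*)\rangle\ge0$. Oddness gives $\mathbb E\Pi(\tau z)=0$, so
$$(W_B,w^*)=\mathbb E\langle\Pi(w^*+\tau z)-\Pi(\tau z),w^*\rangle\le s^2.$$
Thus $\alpha\ge0$. Finally $\alpha\le se$ by Cauchy–Schwarz. □

### 2.2 A uniform result

For one fixed convex constraint, Han [2023] identifies the error of least squares with that of a Gaussian projection, under a condition that excludes interpolation. Ideal problems over random vectors are used for the LASSO by Miolane and Montanari [2021] and Celentano et al. [2023]. We use the same ideas. We need less precision, but we need it along the entire path of an arbitrary norm.

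**Proposition 2.1.** *There is an absolute constant $N_0$ such that, for $N\ge N_0$, the following statements hold together with probability at least $1-1/N$.*

1. *For any $\lambda\ge0$, let $B$ be the point of $I$ nearest to $\Psi(\hat w_\lambda)$. Then $E(\lambda)\asymp e(B)+\delta$. If $B>B_{\min}$, then $\beta(B)\ge-1$.*
2. *For any $B\in I$ with $e(B)\le\frac12$, $\beta(B)\ge\frac12$ and $\nu(B)>0$, the deterministic value $\lambda=2\beta(B)\nu(B)$ satisfies $E(\lambda)\asymp e(B)+\delta$.*

*Proof.* Let $\boldsymbol\xi\in\mathbb R^N$ be the noise vector and let $\zeta=|\boldsymbol\xi|/\sqrt N-1$. With probability at least $1-N^{-2}$ we have $|\zeta|\le C\delta$, and we condition on such a $\boldsymbol\xi$. Put $\varepsilon(B)=(e(B)+\delta)\delta$.

*Step 1: a fixed $B\in I$.* We claim that the following hold with probability at least $1-CN^{-4}$.

(U) Some $w_B\in BK$ has $|w_B-w^*|\le e+C\delta$ and $\ell(w_B)\le(\beta+\zeta+C_0\varepsilon)_+$, where $C_0$ is an absolute constant.

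(L) Every $w\in BK$ with $r=|w-w^*|\le1$ has $\ell(w)\ge\beta+\zeta+c(r-e)^2-C\varepsilon$.

With $\mathbf X$ the design matrix, we have $\ell(w^*+h)=\max_{|u|\le1}\langle u,\boldsymbol\xi-\mathbf Xh\rangle/\sqrt N$. By Lemma 5.1 it suffices to prove both claims with $\ell(w^*+h)$ replaced by
$$\Big(\big|\boldsymbol\xi+|h|g\big|/\sqrt N-\langle z,h\rangle\Big)_+,\qquad g\sim N(0,I_N).\tag{6}$$
For (U) we use the convex part of that lemma. For (L) we use the general part, with the term $-c(|h|-e)^2$ included in the objective.

With probability at least $1-N^{-4}$, both $|g|^2/N-1$ and $\langle\boldsymbol\xi,g\rangle/N$ are $O(\delta)$. Then, uniformly in $0\le r\le3$,
$$|\boldsymbol\xi+rg|/\sqrt N=\sqrt{(1+\zeta)^2+r^2}+O(r\delta)=T(r)+\zeta+O(r\delta).$$
By Lemmas 2.1 and 5.2 we may also assume that $|H_B|=e+O(\delta)$ and $\langle z,H_B\rangle=m+O(\varepsilon)$. Substituting $h=H_B$ in (6) and using $T'(r)\le r$ proves (U).

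For (L), let $w^*+h\in BK$ and $r=|h|\le1$. Since $W_B$ is a projection,
$$\langle z,h-H_B\rangle\le\frac{\langle H_B,h-H_B\rangle}{t}\le\frac{|H_B|(r-|H_B|)}{\tau}.$$
In the last step either $t=\tau$, or else $e=2$, in which case $r\le|H_B|$ and $t\le\tau$. Hence
$$\langle z,h\rangle\le m+e(r-e)/\tau+C\varepsilon+Cr\delta.$$
Also $T(r)\ge\tau+e(r-e)/\tau+(r-e)^2/24$. So (6) is at least
$$\beta+\zeta+(r-e)^2/24-C\varepsilon-Cr\delta.$$
Since $r\delta\le\varepsilon+|r-e|\delta$ and $\delta^2\le\varepsilon$, this proves (L).

*Step 2: all $B$ at once.* Let $\bar B$ be the smallest $B\in I$ with $\beta+\zeta+C_0\varepsilon\le0$. Let $\bar B=B_{\max}$ if there is none. If $\bar B>B_{\min}$, then $\beta+\zeta+C_0\varepsilon\ge0$ on $[B_{\min},\bar B]$, and in particular $\beta\ge-1$ there.

Choose a grid of $O(N)$ points in $[B_{\min},\bar B]$, including the endpoints, such that $\beta$ changes by at most $1/N$ between neighbours. With probability at least $1-CN^{-3}$, (U) and (L) hold at every grid point. We work on this event.

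Between neighbours $e$ changes by at most $5/\sqrt N$, by Lemma 2.1. For a point between two neighbours, use (U) at the left one and (L) at the right one. If $\bar B>B_{\min}$, this gives (U) and (L) on all of $[B_{\min},\bar B]$, with different constants and without the positive part.

If $\bar B<B_{\max}$, then (U) at $\bar B$ provides an interpolator in $\bar BK$. In that case $\Psi(\hat w_\lambda)\le\bar B$ for all $\lambda\ge0$.

*Step 3: the first statement.* By Step 2 we have $B\le\bar B$, which gives the claim about $\beta$.

Suppose first that $B_{\min}>0$ and $\Psi(\hat w_\lambda)\le B_{\min}$. Every point of $B_{\min}K$ has distance at least $1$ from $w^*$. So $E(\lambda)=1$ and $1\le e(B)\le2$. This case covers $\bar B=B_{\min}$, because $B_{\min}=0$ would imply $\beta(B_{\min})\ge1$.

In the remaining case $\Psi(\hat w_\lambda)\ge B$, and so $\ell(\hat w_\lambda)\le\ell(w_B)$. Let $w$ lie on the segment from $w_B$ to $\hat w_\lambda$, with $r=|w-w^*|\le1$. Then $w\in BK$, because either $\Psi(\hat w_\lambda)=B$ or $B=B_{\max}$. By convexity $\ell(w)\le\ell(w_B)$. Now (U) and (L) give
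$$(r-e)^2\le C(e+\delta)\delta.\tag{7}$$
If $|\hat w_\lambda-w^*|\le1$, take $w=\hat w_\lambda$ to obtain $r+\delta\asymp e+\delta$. If $|\hat w_\lambda-w^*|>1$, then $e>\frac12$. Otherwise the segment would contain a point with $r=1$, contradicting (7).

*Step 4: the second statement.* Here $e,\beta,\nu,\varepsilon$ refer to the given $B$. Since $\beta\ge\frac12$, we have $B\le\bar B$ and $\bar B>B_{\min}$.

Let $w$ lie on the segment from $w_B$ to $\hat w_\lambda$, with $r=|w-w^*|\le1$. Then $B'=\Psi(w)$ belongs to $[B_{\min},\bar B]$. Convexity and (U) give
$$\ell(w)^2+\lambda B'\le(\beta+\zeta)^2+\lambda B+C\varepsilon.$$
Write $\ell(w)=\beta+\zeta+x$. Since $x^2+2\zeta x\ge-\zeta^2$ and $\lambda=2\beta\nu$, it follows that
$$x+\nu(B'-B)\le C\varepsilon.$$
On the other hand, (L) at $B'$ and (5) give
$$x+\nu(B'-B)\ge c(r-e(B'))^2+\tfrac1{24}(e(B')-e)^2-C\varepsilon(B').$$
As $\varepsilon(B')\le\varepsilon+\delta|e(B')-e|$, we obtain (7) again. In particular the segment never reaches $r=1$, so (7) applies to $\hat w_\lambda$ itself. □

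### 2.3 Two inequalities: the role of homogeneity

For points $B_i\in I$, we write $W_i,H_i,e_i,\dots$ for the quantities attached to $B_i$. Define
$$P_{ij}=(Q_i,W_j)=m_j+\frac{\alpha_i-(H_i,H_j)}{\tau_i}.\tag{8}$$
All constraint sets are dilations of the same body $K$. This restricts the numbers $P_{ij}$.

**Lemma 2.2.** *Let $B_i\ge B_j$ and $e_i,e_j<2$. Then $\nu_i\le\nu_j$, and*
$$P_{ij}\le\min\{P_{ii},P_{jj}\},\qquad P_{ij}P_{ji}\le P_{ii}P_{jj},$$
$$P_{ij}+P_{ji}-P_{ii}-P_{jj}\ge\tfrac1{12}(e_i-e_j)^2.$$

*Proof.* Adding (4) for the two orderings of $W_i,W_j$ gives the last inequality. We have $P_{ii}=\nu_iB_i$ and $|P_{ij}|\le\nu_iB_j$. So the left hand side of the last inequality is at most $(\nu_j-\nu_i)(B_i-B_j)$, which shows that $\nu_i\le\nu_j$. The other claims now follow from $|P_{ij}|\le\nu_iB_j$. □

**Proposition 2.2.** *Let $B_0\ge B_1\ge B_2\ge B_3$ be points of $I$. Then*
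$$e_2\lesssim e_1+\sqrt{s\min\{s,e_3\}}.\tag{9}$$
*If $e_0>8e_1$ and $\beta(B_0)\ge-1$, then also*
$$e_2\lesssim e_3+\frac{\sqrt{e_1(s+e_0)}}{e_0}.\tag{10}$$

*Proof.* All $e_i$ are at most $2$, so we may assume that $e_1<1$. If $e_0$ or $e_2$ exceeds $1$, move the corresponding point towards $B_1$ until $e$ equals $1$. This is possible by continuity and only affects the constants. Thus $e_0,e_2\le1$, and for (10) we retain $e_0\ge4e_1$ and $\beta(B_0)\ge-1$.

For $i<j$ with $e_i,e_j\le1$, the inequality $P_{ij}\le P_{jj}$ implies
$$\frac{\alpha_i-e_ie_j}{\tau_i}\le\frac{\alpha_j-e_j^2}{\tau_j}.$$
The pair $(1,2)$ gives $e_2^2\le\sqrt2e_1e_2+\alpha_2$. As $\alpha_2\le se_2$, this proves (9) when $e_3\ge s$.

Now let $e_3<s$. We may assume $e_3\le1$, since (9) is trivial otherwise. The pair $(2,3)$ gives $\alpha_2\le e_2e_3+\sqrt2se_3$. Therefore
$$e_2^2\le e_2(\sqrt2e_1+e_3)+\sqrt2se_3.$$
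Since $e_3\le\sqrt{se_3}$, this proves (9).

For (10) we may assume that $e_3\le1$ and $se_1\le1$, because otherwise the right hand side is at least $1$. From $\beta(B_2)\le\beta(B_3)$ and $m_3\ge0$ we get $\tau_2\le\tau_3+m_2$, and hence $e_2^2/3\le e_3^2/2+m_2$. From $P_{12}\le P_{11}$ we get $m_2\le m_1+e_1e_2$. Together these give
$$e_2\lesssim e_3+e_1+\sqrt{m_1}.\tag{11}$$

It remains to bound $m_1$. Put $x=P_{11}-P_{01}$ and $y=P_{10}-P_{00}$. By (8) and Lemma 2.2,
$$0\le x\le\alpha_1+e_0e_1\le e_1(s+e_0),\qquad y\ge x+\tfrac1{12}(e_0-e_1)^2\ge\tfrac1{24}e_0^2.$$
The inequality $P_{01}P_{10}\le P_{00}P_{11}$ rearranges to $yP_{11}\le xP_{10}$. Since $m_0=\tau_0-\beta(B_0)\le\sqrt2+1$, formula (8) gives $P_{10}\le5$. It also gives $P_{11}\ge m_1-e_1^2$. So
$$m_1\le e_1^2+120\,\frac{e_1(s+e_0)}{e_0^2}.$$
Inserting this in (11) and using $e_1\le\sqrt{e_1/e_0}$ proves (10). □

## 3 Applications

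We first state the three main results and discuss them. The proofs follow in Section 3.3.

### 3.1 Setting i: Gaussian covariates

**Theorem 3.1.** *There are absolute constants $M_0,N_0$ with the following property. Let $N\ge N_0$, let $X$ be a centered Gaussian vector in any finite dimension, and let $\Psi$ and $w^*$ be arbitrary. Then with probability at least $1-1/N$, for all $k$ and all $0\le\lambda_1<\dots<\lambda_k$, the sequence $E(\lambda_1),\dots,E(\lambda_k)$ is $(s,M_0)$-admissible.*

In particular, suppose that $s$ stays bounded and that the estimator is consistent along two sequences of trade-off parameters. Then it is uniformly consistent between them. Unlike the result of Zhou et al. [2021], this needs no condition on the covariance or the norm beyond consistency at the two ends.

The next theorem shows that Theorem 3.1 cannot be improved.

**Theorem 3.2.** *Let $k\ge2$ and $M\ge1$. There are $C,N_1$, depending only on $k$ and $M$, with the following property. Let $N\ge N_1$ and $s\ge\delta$, and let $E_1,\dots,E_k$ be $(s,M)$-admissible. Then there exist a dimension $p\le2N^2+k$, a norm $\Psi$ on $\mathbb R^p$, a vector $w^*$ with $|w^*|=s$, and deterministic $0<\lambda_1<\dots<\lambda_k$ such that, for $X\sim N(0,I_p)$, with probability at least $1-1/N$,*
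$$E_j/C\le E(\lambda_j)\le CE_j\qquad\text{for all }j.$$
*If $s\le1$ and $E_1=\min_jE_j$, then in addition $\lambda_k\le C\lambda_1$.*

For $s=1$ the two theorems describe all patterns of polynomial rates. Rates $N^{-x_1},\dots,N^{-x_k}$ with $0\le x_j<\frac12$ occur in this order on some error curve if and only if
$$x_j\ge\min\{x_i,\ x_l/2\}\quad\text{and}\quad x_j\ge\min\{x_l,\ x_i/2-x_h\}\qquad\text{for all }h\le i\le j\le l.$$
The following examples also have $s=1$.

**Example 3.1.** *(No U-shape)* The sequence $(\delta,\sqrt\delta,\delta)$ is admissible. So two nearly parametric errors can be separated by an error of order $((\log N)/N)^{1/4}$, while $\lambda$ changes only by a constant factor. By (2), no higher bump is possible between two such errors.

**Example 3.2.** *(No linear growth)* The sequence $(\delta,1)$ is admissible. So multiplying $\lambda$ by a bounded factor can turn a nearly parametric estimator into an inconsistent one. The linear growth in (1) therefore has no counterpart in which $r(\rho)$ is replaced by the true error at a reference value of $\lambda$.

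**Example 3.3.** *(A bump that forces benign overfitting)* Suppose that the errors $\delta,\delta^{1/4},\delta^{1/2}$ occur in this order. This pattern is admissible. By (3), every smaller $\lambda$, including $\lambda=0$, must then have $E(\lambda)\lesssim\delta^{1/4}$. Condition (2) alone gives no such restriction.

### 3.2 Setting ii: Covariates with a small ball property

**Theorem 3.3.** *Let $0\le\lambda_1<\dots<\lambda_k$. There are $c,C,N_2$, depending only on these numbers, with the following property. Let $N\ge N_2$ and let $E_1,\dots,E_k\in(0,c]$ be arbitrary. Then there exist a dimension $p$, a norm $\Psi$, a unit vector $w^*$, and an isotropic $X$ whose law is an equal mixture of two centered Gaussian laws, such that with probability at least $1-1/N$,*
$$\big|\,\|\hat f_{\lambda_j}-f^*\|_{L^2(\mu)}-E_j\big|\le C\delta\qquad\text{for all }j.$$

These covariates are subgaussian and satisfy $\mathbb E\langle X,w\rangle^4\le6|w|^4$. By the Paley–Zygmund inequality,
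$$P\big(|\langle X,w\rangle|\ge|w|/2\big)\ge3/32.$$
So the classical small ball assumption holds with absolute constants. The model is also well-specified, with independent Gaussian noise.

Nevertheless (2) and (3) can both fail. For example, take $\lambda_1=0$ and the errors $(\delta,c,\delta)$. Then the interpolator and a regularized estimator both attain a nearly parametric rate, while an estimator between them is inconsistent.

### 3.3 Proof of previous results

#### 3.3.1 Error curves are admissible

*Proof of Theorem 3.1.* Work on the event of Proposition 2.1. Adding the optimality inequalities for two values of $\lambda$ shows that $\Psi(\hat w_\lambda)$ is non-increasing in $\lambda$. So indices $h\le i\le j\le l$ give points $B_0\ge B_1\ge B_2\ge B_3$ of $I$. The four errors are comparable to $e_0+\delta,\dots,e_3+\delta$. Condition (2) now follows from (9).

If $e_0+\delta\le8(e_1+\delta)$, then the right hand side of (3) is at least $M\sqrt{E_i/E_h}\ge cM$. So (3) holds once $M$ is large enough. Otherwise $e_0>8e_1$ and $e_0\asymp e_0+\delta$. In particular $B_0>B_{\min}$, so $\beta(B_0)\ge-1$. Then (3) follows from (10). □

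#### 3.3.2 Admissible sequences are attained

The estimator at $\lambda_j$ will have three parts:

- a shrunken copy of $w^*$;
- a displacement orthogonal to $w^*$, which creates the bump;
- a high-dimensional part, which fits some of the noise.

The last part resembles the junk features of Zhou et al. [2020]. The norm couples the three parts, so that the estimator accepts the displacement in return for fitting noise. Making prescribed points optimal by designing a homogeneous function is an idea from the theory of revealed preference (Varian [1983]).

Put $L_j=\min_{i\le j}E_i$ and $E_*=L_k$. Define
$$V=\{1,\dots,k\}\ \text{ if }s<E_1,\qquad V=\{j:L_j^2>sE_*\}\ \text{ if }s\ge E_1.$$
This is an initial segment of the indices, possibly empty. Let
$$\bar n_j=\begin{cases}L_j/E_1,&j\in V,\\ \min\{1,sE_*/E_1^2\},&j\notin V,\end{cases}$$
and let
$$\bar R_j=\min\{s,E_j,\dots,E_k\},\qquad \bar b_j=\min\big\{E_j,\sqrt{s\bar R_j},\sqrt{\bar n_j}\big\}.$$

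**Lemma 3.1.** *The sequence $\bar R_j$ is non-decreasing, the sequence $\bar n_j\le1$ is non-increasing, and $\bar R_j,\bar b_j\ge\delta$. Moreover*
$$\frac{E_j}{3M}\le\bar R_j+\bar b_j+L_j1_{j\in V}\le3E_j.$$

*Proof.* Monotonicity of $\bar n_j$ across the end of $V$ follows from $\sqrt x\ge\min\{1,x\}$. Put $\omega=\min\{1,E_*(s+E_1)/E_1^2\}$. If $s\ge E_1$, then $k\notin V$. In both cases one therefore finds
$$\bar n_j\ge\bar n_k\ge\max\{E_*,\omega/2\}.$$
Together with $s\ge\delta$, this gives all claims except the lower bound in the last display of the lemma.

Condition (2) gives $E_j\le M(L_j+\sqrt{s\bar R_j})$. For $j\notin V$ we have $L_j^2\le sE_*\le s\bar R_j$. So for every $j$,
$$E_j\le2M\Big(L_j1_{j\in V}+\sqrt{s\bar R_j}\Big).\tag{12}$$
We claim that also
$$E_j\le2M\big(\bar R_j+L_j1_{j\in V}+\sqrt\omega\big).$$
There are three cases.

- If $\bar R_j=s$, the claim follows from (12).
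- If $E_*$ is attained at an index $\ge j$, then $s\bar R_j\le sE_*\le E_*(s+E_1)/E_1^2$. The claim follows from (12) and $E_j\le1$.
- Otherwise $E_*$ is attained at some $i<j$, and $\bar R_j=E_l$ for some $l\ge j$. The claim follows from (3) with $h=1$, and from $E_j\le1$.

The claim, (12) and $\omega\le2\bar n_j$ give the lower bound. □

Next we separate the scales. Fix $\kappa=10^{-3}$ and put
$$R_j=\kappa^{k+1-j}\bar R_j,\qquad n_j=\kappa^{k+1+j}\bar n_j,\qquad b_j=\kappa^{k+1}\bar b_j\ \ (j<k),\qquad b_k=0.$$
Let $a_j=1-R_j/s$ and $\sigma_j=\min\{sR_j,n_j\}$. Then
$$1-\kappa\le a_j\le1,\qquad R_j\le\kappa R_{j+1},\qquad n_{j+1}\le\kappa n_j,\qquad b_j^2\le\kappa\sigma_j.$$
Define $B_1>\dots>B_k=1$ by
$$\frac{B_i}{B_{i+1}}=\frac{\theta_ia_i+n_i}{\theta_ia_{i+1}+n_{i+1}},\qquad\theta_i=\frac{sR_{i+1}}{12}.$$

**Lemma 3.2.** *Fix $j$ and $\rho\in[sR_j/6,\,4sR_j]$. Suppose that $|S_i-(\rho a_i+n_i)|\le6\kappa\sigma_i$ for all $i$. Then $S_i/B_i$ is maximal at $i=j$.*

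*Proof.* The difference $S_{i+1}/B_{i+1}-S_i/B_i$ has the same sign as
$$S_{i+1}(\theta_ia_i+n_i)-S_i(\theta_ia_{i+1}+n_{i+1})=(\rho-\theta_i)(n_ia_{i+1}-n_{i+1}a_i)+\mathrm{err}.$$
Both $\sigma_i$ and $\sigma_{i+1}$ are at most $\min\{12\theta_i,n_i\}$. Therefore
$$|\mathrm{err}|\le12\kappa\min\{12\theta_i,n_i\}(\theta_i+n_i)\le156\kappa\,\theta_in_i<\theta_in_i/4.$$
We have $n_ia_{i+1}-n_{i+1}a_i\ge n_i/2$. Furthermore $\rho\ge2\theta_i$ for $i<j$, and $\rho\le\theta_i/2$ for $i\ge j$. So $S_i/B_i$ increases up to $i=j$ and decreases afterwards. □

*Proof of Theorem 3.2.*

*Step 1: the norm.* Let $D_1=\lceil N/E_1^2\rceil$, $D_2=N^2$ and $\gamma_l=\sqrt{D_l/N}$. Then $D_1\le N^2$, $1/E_1\le\gamma_1\le2/E_1$ and $\gamma_2\ge1/E_1$. We work in
$$\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{D_1}\times\mathbb R^{D_2},\qquad w^*=(s,0,0,0).$$
Assign the block $l(j)=1$ to $j\in V$, and the block $l(j)=2$ to $j\notin V$. A block that is assigned to no index is left out.

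Let $J_j$ be the centered Euclidean ball of radius $v_j=n_j/\gamma_{l(j)}$ in block $l(j)$. Let $u_j\in\mathbb R\times\mathbb R^{k-1}$ have first coordinate $sa_j=s-R_j$. For $j<k$ its $j$-th coordinate in $\mathbb R^{k-1}$ is $b_j$, and all remaining coordinates vanish. Define
$$A_j=\{\pm u_j\}\times J_j,\qquad K=\operatorname{conv}\bigcup_{j=1}^kA_j/B_j.$$
The set $K$ is compact, convex and symmetric, and it spans the space. Let $\Psi$ be the norm with unit ball $K$.

*Step 2: the projections.* Write $z^{(l)}$ for the part of $z$ in block $l$. Let $\mathcal G$ be the event that the first $k$ coordinates of $z$, and the numbers $|z^{(l)}|-\gamma_l$, are all at most $\kappa^{k+2}\delta/2$ in absolute value. Each of these variables has second moment at most $2/N$. So $P(\mathcal G)\ge\frac12$ for $N\ge N_1$.

Fix $j$ and $t\in[1,2]$. We claim that on $\mathcal G$,
$$\Pi_{B_jK}(w^*+tz)=x_j:=\big(u_j,\ v_jz^{(l(j))}/|z^{(l(j))}|\big).\tag{13}$$

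Let $q=w^*+tz-x_j$. Its first coordinate $q_0$ lies in $[R_j/2,2R_j]$. Its $i$-th coordinate in $\mathbb R^{k-1}$ is at most $2b_i$ in absolute value. Hence
$$|\langle q,u_i\rangle-sq_0a_i|\le2b_i^2\le2\kappa\sigma_i\qquad\text{for all }i.\tag{14}$$
In particular $\langle q,u_j\rangle>0$. Each $q^{(l)}$ is a positive multiple of $z^{(l)}$. So $x_j$ maximizes $\langle q,\cdot\rangle$ over $A_j$.

Put $\eta_l=|q^{(l)}|/\gamma_l$. The maximum of $\langle q,\cdot\rangle$ over $J_i$ is $n_i\eta_{l(i)}$. Since $\delta\le E_1$,
$$|\eta_l-t|\le\kappa^{k+2}\delta/\gamma_l+n_j/\gamma_l^2\le2\kappa^{k+2}E_1^2.$$
Let $\eta=\eta_{l(1)}$, which lies in $[\frac12,3]$. For $i\in V$ we have $\eta_{l(i)}=\eta$. For $i\notin V$ we have $E_1^2n_i\le sE_*\le\kappa^{-k}sR_i$, and so
$$n_i|\eta_{l(i)}-\eta|\le4\kappa^{k+2}E_1^2n_i\le\kappa\sigma_i.\tag{15}$$

By (14) and (15), the numbers $S_i=\eta^{-1}\max_{x\in A_i}\langle q,x\rangle$ satisfy the assumption of Lemma 3.2 with $\rho=sq_0/\eta$. Thus $x_j$ maximizes $\langle q,\cdot\rangle$ over $B_jK$, which proves (13). We also obtain
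$$\Psi(x_j)=B_j,\qquad B_j\Psi^*(q)=\eta S_j\ge n_j/4.\tag{16}$$

*Step 3: the ideal problem.* On $\mathcal G$, the distance
$$d_j=|x_j-w^*|=(R_j^2+b_j^2+v_j^2)^{1/2}$$
is deterministic and at most $2\kappa$. By (16), $B_j\in I$.

By Lemma 3.1, $d_j+\delta$ is comparable to $E_j$, with constants depending on $k$ and $M$. Here we use that $v_j$ is comparable to $L_j$ for $j\in V$, and that $v_j\le\delta$ for $j\notin V$. Setting $b_k=0$ loses nothing, because $\bar b_k\le\bar R_k$.

The event of Lemma 5.2 intersects $\mathcal G$. Hence for every $t\in[1,2]$,
$$\|\Pi_{B_jK}(w^*+tz)-w^*\|=d_j+O(\delta)\le\tfrac12.$$
The left hand side is continuous in $t$. So there is a $t\in[1,2]$ with $t=T(\|\Pi_{B_jK}(w^*+tz)-w^*\|)$. By Lemma 2.1, the projection for this $t$ is $W_{B_j}$. In particular $e(B_j)=d_j+O(\delta)\le\frac12$.

On $\mathcal G$ we have $\langle z,x_j-w^*\rangle\le2\delta+2n_j\le\frac14$. Lemma 5.2 then gives $m(B_j)\le\frac12$, and so $\beta(B_j)\ge\frac12$. Finally, (16) and $P(\mathcal G)\ge\frac12$ give $\nu(B_j)B_j\ge n_j/16>0$.

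*Step 4: the trade-off parameters.* Put $\lambda_j=2\beta(B_j)\nu(B_j)$. The numbers $\nu(B_j)$ are non-decreasing in $j$ by Lemma 2.2, and the numbers $\beta(B_j)$ are strictly increasing by (5). So $\lambda_1<\dots<\lambda_k$. The second part of Proposition 2.1 gives $E(\lambda_j)\asymp d_j+\delta$, as required.

Suppose finally that $s\le1$ and $E_1=E_*$. Then all $\bar n_j$ equal $1$, and hence $B_1\le\kappa^{-k}$. Therefore $\nu(B_1)\ge\kappa^{2k+2}/16$. By (8) we also have $\nu(B_k)\le m(B_k)+\alpha(B_k)\le1$. So $\lambda_k/\lambda_1$ is bounded in terms of $k$. □

#### 3.3.3 A mixture of two Gaussians

Under Gaussian covariates, the fitted noise enters the ideal problem through the single number $m$. We now split the sample into two groups whose noise is fitted separately. Related non-Gaussian junk features are used by Shamir [2022] and Zhou et al. [2023] to produce biased interpolators.

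*Proof of Theorem 3.3.* Constants may depend on the $\lambda_j$. By rescaling $\Psi$ we may assume that $\lambda_k<\sqrt3$.

*Step 1: a planar configuration.* For $t>0$, let $y(t)=\big(\frac1{1+t},\frac1{1+2t}\big)$. The quantity $(y_1^2+2y_2^2)^{1/2}$ decreases from $\sqrt3$ to $0$. If $\lambda_j>0$, choose $t_j$ at which it equals $\lambda_j$, and put $\pi_j=y(t_j)/\lambda_j$. If $\lambda_1=0$, put $\pi_1=(2,1)/\sqrt6$.

The points $\pi_j$ lie on the ellipse $y_1^2+2y_2^2=1$. They are distinct, because $y_1(t)/y_2(t)$ increases strictly to $2$. The vector $m_j^\circ=(1,1)-\lambda_j\pi_j$ is a positive multiple of the outer normal $(\pi_{j1},2\pi_{j2})$. By strict convexity,
$$\langle\pi_i,m_j^\circ\rangle<\langle\pi_j,m_j^\circ\rangle\qquad\text{for }i\ne j.\tag{17}$$

Put $\pi_{j0}=(\pi_{j1}+\pi_{j2})E_j/T(E_j)$. For $a\in\mathbb R$ and $m\in[0,\infty)^2$, define
$$\psi(a,m)=\max_j\big(\pi_{j0}|a|+\langle\pi_j,m\rangle\big).$$
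If $c$ is small, then by (17) the maximum is attained at $j$ throughout a neighbourhood of $(1,m_j^\circ)$. This neighbourhood can be chosen independently of $E_1,\dots,E_k$.

*Step 2: the model.* Let $S$ be uniform on $\{1,2\}$, and let $g\in\mathbb R$ and $G\in\mathbb R^D$ be standard Gaussian, all independent. Put
$$X=\big(g,\ \sqrt2\,1_{S=1}G,\ \sqrt2\,1_{S=2}G\big),\qquad w^*=(1,0,0).$$
For $w=(a,v_1,v_2)$, let $m_l=2\sqrt{D/N}\,|v_l|$ and $\Psi(w)=\psi(a,m)$. This is a norm. Define
$$\hat\tau_l(a)^2=\frac2N\sum_{i:S_i=l}\big(\xi_i+(1-a)g_i\big)^2.$$
This is a quadratic polynomial in $1-a$. With probability at least $1-N^{-2}$, its coefficients are within $C\delta$ of those of $1+(1-a)^2$, for both values of $l$. We work on this event.

*Step 3: the limiting problem.* For $\lambda>0$, let
$$F_\lambda(a,m)=\frac12\sum_{l=1}^2(\hat\tau_l(a)-m_l)_+^2+\lambda\psi(a,m).$$
Let $F_0$ equal $\psi$ where $m_l\ge\hat\tau_l(a)$ for both $l$, and $+\infty$ elsewhere.

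In $F_{\lambda_j}$, replace $\psi$ by its lower bound $\pi_{j0}a+\langle\pi_j,m\rangle$, and allow all $m\in\mathbb R^2$. The optimal $m$ is then $m_l=\hat\tau_l(a)-\lambda_j\pi_{jl}$. The optimal $a$ minimizes the strictly convex function
$$\pi_{j0}a+\pi_{j1}\hat\tau_1(a)+\pi_{j2}\hat\tau_2(a).$$
For $|1-a|\le1$, its derivative is
$$(\pi_{j1}+\pi_{j2})\Big(\frac{E_j}{T(E_j)}-\frac{1-a}{T(1-a)}\Big)+O(\delta).$$
So the unique minimizer satisfies $\hat a=1-E_j+O(\delta)$ and $\hat m=m_j^\circ+O(c+\delta)$. For small $c$ and large $N$, Step 1 shows that the lower bound equals $\psi$ at this point. Hence $(\hat a,\hat m)$ is also the unique minimizer of $F_{\lambda_j}$.

*Step 4: finite dimension.* Let $\mathbf G_l$ be the matrix with rows $G_i$, for $S_i=l$. Let $D>N$, and suppose that the singular values of both matrices $\mathbf G_l/\sqrt D$ lie in $[(1+\epsilon)^{-1},1+\epsilon]$.

Consider the ball of vectors $v_l$ with $2\sqrt{D/N}|v_l|\le m_l$. Its image under $\sqrt2\,\mathbf G_l$ contains the Euclidean ball of radius $m_l\sqrt{N/2}/(1+\epsilon)$. It is contained in the ball of radius $(1+\epsilon)m_l\sqrt{N/2}$. Comparing the objectives in both directions shows that the coordinates $(a,m)$ of any $\hat w_{\lambda_j}$ satisfy
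$$F_{\lambda_j}(a,(1+\epsilon)m)\le(1+\epsilon)^2\min F_{\lambda_j}.$$

Now keep $N$ fixed and let $D\to\infty$. By the law of large numbers we can take $\epsilon\to0$ in probability. The function $F_{\lambda_j}$ does not depend on $D$, has compact sublevel sets, and has a unique minimizer. So $(a,m)\to(\hat a,\hat m)$ in probability, uniformly over the choice of $\hat w_{\lambda_j}$. In particular $|v_l|=m_l\sqrt{N/D}/2\to0$.

For $D$ large enough we conclude that, with probability at least $1-1/N$, $|\hat w_{\lambda_j}-w^*|=E_j+O(\delta)$ for all $j$. □

## 4 Discussion and conclusion

The bound of Mullink [2023] is U-shaped and grows linearly in $\lambda$. We have seen that neither property carries over to the true error, even for standard Gaussian covariates. This does not contradict the bound, which is an upper estimate in terms of $r(\rho)$. For Gaussian covariates the true error obeys (2) and (3), and up to constants these are the only restrictions on the errors at finitely many ordered parameters.

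Theorem 3.3 bears on Mullink's question about Gaussian noise. The inequalities (2) and (3) are consequences of the convex Gaussian min-max theorem that no argument can recover from a small ball assumption and Gaussian noise alone. Results under further assumptions remain possible; see for example Barzilai and Shamir [2026] on benign overfitting beyond Gaussian covariates.

The results have some limitations. The norms in our examples depend on $N$ and on the target pattern. The constants in Theorem 3.2 depend on $k$, and Theorem 3.3 gives no bound on the dimension. In Theorem 3.2 the values $\lambda_j$ come from the construction. We have not determined which errors are possible for Gaussian covariates when the $\lambda_j$ are prescribed as well.

## 5 Appendix

### 5.1 The convex Gaussian min-max theorem

**Lemma 5.1.** *(Thrampoulidis et al. [2015, Theorem 3]) Let $\mathbf G\in\mathbb R^{N\times p}$, $g\in\mathbb R^N$ and $g'\in\mathbb R^p$ have independent standard Gaussian entries. Let $S_1,S_2$ be compact and let $\varphi$ be continuous. Put*
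$$\Phi=\min_{h\in S_1}\max_{u\in S_2}\ \langle u,\mathbf Gh\rangle+\varphi(h,u),$$
$$\phi=\min_{h\in S_1}\max_{u\in S_2}\ |h|\langle g,u\rangle+|u|\langle g',h\rangle+\varphi(h,u).$$
*Then $P(\Phi<x)\le2P(\phi<x)$ for all $x$. If the sets are convex and $\varphi$ is convex-concave, then also $P(\Phi>x)\le2P(\phi>x)$.*

The cited theorem has non-strict inequalities in the events for $\phi$. The form above follows by a monotone limit in $x$.

### 5.2 Concentration inequalities

**Lemma 5.2.** *Let $S\subset\mathbb R^p$ be non-empty, closed and convex. Let $N\ge8$, $0<t\le3$, $z\sim N(0,I_p/N)$ and $H=\Pi_S(w^*+tz)-w^*$. With probability at least $1-N^{-4}$,*
$$\big||H|-\|H\|\big|\le Ct\delta,\qquad|\langle z,H\rangle-\mathbb E\langle z,H\rangle|\le C(\|H\|+\delta)\delta.$$

*Proof.* For a locally Lipschitz integrable $F$ and $q\ge2$, the Maurey–Pisier inequality (Pisier [1986]) gives
$$\|F(z)-\mathbb EF(z)\|_{L^q}\le C\sqrt{q/N}\,\big\||\nabla F(z)|\big\|_{L^q}.$$
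We take $q=\log N$. By Markov's inequality, a random variable exceeds $\exp(5)$ times its $L^q$ norm with probability at most $N^{-5}$.

The function $|H|$ is $t$-Lipschitz in $z$. Its standard deviation, and therefore also $\|H\|-\mathbb E|H|$, is at most $Ct/\sqrt N$. This gives the first claim, and also $\||H|\|_{L^q}\le\|H\|+Ct\delta$.

Next, the function
$$F(z)=\max_{w^*+h\in S}\Big(\langle z,h\rangle-\frac{|h|^2}{2t}\Big)=\langle z,H\rangle-\frac{|H|^2}{2t}$$
has gradient $H$. So $|F-\mathbb EF|\le C(\|H\|+\delta)\delta$ outside an event of probability $N^{-5}$. By the first claim, $|H|^2/(2t)$ is within $C(\|H\|+\delta)\delta$ of its mean as well. Adding the two bounds proves the second claim. □
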